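# A Short Proof That Coalescence Characterizes Solvability in Deterministic Infinite Horizon Problems with Finite Total Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The data of a nonstationary, infinite horizon problem can be learned only finitely many periods at a time. Such a problem is called well-posed when finitely many periods of data determine an optimal first decision. Lortz showed that, for deterministic dynamic programs satisfying three structural conditions (his Type I Assumptions), well-posedness is equivalent to a property of the optimal solutions called coalescence. His proof takes limits along a sequence of optimization problems, and it appeals to both finiteness and joint continuity of the total cost.

We give a shorter proof under the same three conditions. It needs finiteness of total cost for the feasible solutions of the given problem, and no continuity. The limit of optimization problems is replaced by one feasible solution that shuttles between two paths. An example shows that the cost condition cannot simply be omitted.

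## 1 Introduction

### 1.1 Motivation

A planner who knows $N$ periods of data can safely commit to a first decision if it is optimal however the data continue. When there are several optimal solutions, no such $N$ need exist, because remote data may break the tie in either direction. The main theorem of Lortz's dissertation [4, Theorem 5.2] says, under its assumptions, which ties are harmless. They are those in which one first decision can be continued optimally to meet every optimal solution. This paper gives an elementary proof of that theorem.

### 1.2 Literature Review

Bean and Smith [1] obtain planning horizons for discounted problems with a unique optimum, and in [2] they study the discovery of such horizons under weak reachability. Ryan, Bean and Smith [6] treat multiple optima with a tie-breaking rule. Schochetman and Smith [7, 8] study *efficient* solutions, which reach each of their states at least cost, and show that reachability makes them average optimal. We borrow from this line of work the idea of passing from efficiency to optimality by means of reachability.

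The model, the definitions and the theorem are from Lortz [4], who credits the notions of well-posedness and coalescence to R. L. Smith. The harder implication there rests on a convergence lemma [4, Lemma 5.1 and Appendix D.1]. That lemma uses Tychonoff's theorem to extract convergent optima from a sequence of forecasts, and builds a separate comparison solution for each forecast. It then passes to the limit in forecast and solution simultaneously, citing "finiteness and continuity" of the total cost function. Neither property is among the listed assumptions.

Lortz, Dolinskaya, Ghate and Smith [5] later published a journal treatment of the same question. We have seen only its abstract and opening, so our comparison is with the proof in [4]. We know of no other proof.

### 1.3 Overview of Approach

We dispense with the convergence lemma. If a first decision has no forecast horizon, the pigeonhole argument of König [3] produces an efficient solution $x$ that records this failure. We then let one feasible solution $z$ travel back and forth between $x$ and an optimal solution. Since $z$ has finite total cost, the costs of its crossings tend to zero, which forces $x$ to be optimal. The only limits taken are those of three cost series, all belonging to the given problem. The easy implication and the closing splice follow [4].

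Section 2 states the model, and Section 3 gives the proof and two examples. Of the two cost properties invoked in [4], Section 3 uses only finiteness. Appendix A shows that continuity would also suffice, provided finite paths can always be extended, as [4] assumes. The stochastic asset selling problem of [4, Chapter 6] lies outside this model and is not treated.

## 2 Model and Assumptions

Fix an initial state $s_0$, a discount factor $0<\alpha<1$ and a class $\mathcal P$ of *forecasts*. For each period $n\ge1$ and each state, a forecast specifies the available decisions, together with the next state and the cost that result from each.

Let $X(q)$ be the set of decision sequences $x=(x_1,x_2,\dots)$ that are feasible for forecast $q$. Let $V(q,x)\in(-\infty,+\infty]$ be the sum of the costs of $x$, with period $n$ weighted by $\alpha^{n-1}$. Write $X^*(q)$ for the set of minimizers and $X_1^*(q)$ for the set of their first decisions. As in [4], we assume throughout that every forecast has an optimal solution, and that its cost is finite.

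Now fix $p\in\mathcal P$. Let $\mathcal P^n(p)$ be the set of forecasts that agree with $p$ in periods $1,\dots,n$. These sets contain $p$ and decrease with $n$.

A *path* $x^n=(x_1,\dots,x_n)$ is a string of decisions feasible for $p$ from $s_0$. We denote its final state by $s_n(x)$ and its discounted cost by $C_n(x)$. Paths of length $n$, their states and their costs are the same for all forecasts in $\mathcal P^n(p)$. A path is *efficient* if no path of the same length with the same final state costs less.

The *potentially optimal* states and decisions in period $n$ are

$$
\begin{aligned}
T_n^{**}(p)&=\{s_n(x): x\in X^*(q),\ q\in\mathcal P^n(p)\},\\
X_n^{**}(p)&=\{x_n: x\in X^*(q),\ q\in\mathcal P^n(p)\}.
\end{aligned}
$$

The following conditions are imposed on every forecast in [4]. We need them only for $p$.

**Assumption 2.1 (Type I Assumptions).** *There is an integer $L\ge1$ such that the following hold for every $n\ge1$.*

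1. *For each $s\in T_n^{**}(p)$, there is a $q\in\mathcal P^n(p)$ all of whose optimal solutions end period $n$ in state $s$.*
2. *For each $s\in T_n^{**}(p)$ and $t\in T_{n+L}^{**}(p)$, some decisions in periods $n+1,\dots,n+L$, feasible under $p$, lead from $s$ to $t$.*
3. *The sets $T_n^{**}(p)$ and $X_n^{**}(p)$ are finite.*

We also make explicit the finiteness used in [4, Appendix D.1].

**Assumption 2.2 (Finite Total Cost).** *For each $x\in X(p)$, the limit $V(p,x)=\lim_n C_n(x)$ is finite.*

This holds, for example, when the one-period costs of $p$ are bounded. It places no restriction on the other forecasts.

## 3 Problem Solvability

### 3.1 Solvability Definitions

**Definition 3.1.** *Forecast $p$ is* well-posed *if there are a period $N$ and a decision $a$ with $a\in X_1^*(q)$ for all $q\in\mathcal P^N(p)$. Such an $N$ is a* forecast horizon.

Definition 5.2 of [4] asks for one or more such initial decisions, which is the same requirement.

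**Definition 3.2.** *Let $x,y\in X^*(p)$. Then $x$ is* optimally reachable *from $y$ if there are $w\in X^*(p)$ and periods $1\le m\le n$ with $s_m(w)=s_m(y)$ and $s_n(w)=s_n(x)$. Forecast $p$ is* coalescent *if all its optimal solutions are optimally reachable from a single $y\in X^*(p)$, called a* source solution.

### 3.2 Necessary and Sufficient Conditions for Well-Posed Problems

We first record the usual Principle of Optimality.

**Lemma 3.1.** *Let $q\in\mathcal P^n(p)$ and $x\in X^*(q)$. Then $x^n$ is efficient. Moreover, $x$ remains optimal for $q$ if $x^n$ is replaced by any efficient path of length $n$ with the same final state.*

*Proof.* Replacing $x^n$ by a path $y^n$ with the same final state preserves feasibility for $q$ and changes the total cost by $C_n(y)-C_n(x)$. This change is nonnegative because $x$ is optimal, and it is nonpositive if $y^n$ is efficient. □

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, $p$ is well-posed if and only if it is coalescent.*

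*Proof.* Let $p$ be well-posed, with $N$ and $a$ as in Definition 3.1, and choose $y\in X^*(p)$ with $y_1=a$. Given $x\in X^*(p)$, Assumption 2.1(1) supplies $q\in\mathcal P^N(p)$ whose optimal solutions all end period $N$ in state $s_N(x)$. One of them, $u$, begins with $a$. By Lemma 3.1, replacing $x^N$ by $u^N$ turns $x$ into a solution $w\in X^*(p)$. Since $s_1(w)=s_1(y)$ and $s_N(w)=s_N(x)$, we see that $y$ is a source solution.

Conversely, let $y$ be a source solution. For $n\ge1$, put

$$
F_n=\{u^n:\ u\in X^*(q)\text{ for some }q\in\mathcal P^n(p)\text{ with }y_1\notin X_1^*(q)\}.
$$

If some $F_N$ is empty, then $y_1$ is optimal for every forecast in $\mathcal P^N(p)$, and $p$ is well-posed. Suppose instead that no $F_n$ is empty.

*Step 1: some $x\in X(p)$ has $x^n\in F_n$ for all $n$.* Since the classes $\mathcal P^n(p)$ decrease, the first $j$ decisions of a member of $F_n$ form a member of $F_j$. In particular, its $j$th decision lies in the finite set $X_j^{**}(p)$. By the pigeonhole principle, we can choose $x_1,x_2,\dots$ in turn so that each $x^j$ begins a member of $F_n$ for infinitely many $n$. Then $x^j\in F_j$ for every $j$, and so $x$ is feasible for $p$.

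*Step 2: $x$ is optimal for $p$.* Every $x^n$ is efficient by Lemma 3.1, and both $s_n(x)$ and $s_n(y)$ lie in $T_n^{**}(p)$. Starting from $y^L$ and applying Assumption 2.1(2) repeatedly, build $z\in X(p)$ that shares the state of $y$ in periods $L,3L,5L,\dots$ and the state of $x$ in periods $2L,4L,6L,\dots$.

If $n$ is an odd multiple of $L$, we can reach $s_{n+L}(x)$ by following $y$ for $n$ periods and $z$ for the next $L$. Efficiency of $x^{n+L}$ therefore gives

$$
C_{n+L}(x)\le C_n(y)+\bigl[C_{n+L}(z)-C_n(z)\bigr]. \tag{3.1}
$$

The bracket tends to zero because $V(p,z)$ is finite. Hence $V(p,x)\le V(p,y)$, and $x\in X^*(p)$.

*Step 3: the contradiction.* Since $y$ is a source solution, there are $w\in X^*(p)$ and $1\le m\le n$ with $s_m(w)=s_m(y)$ and $s_n(w)=s_n(x)$. By Lemma 3.1 we may replace $w^m$ by $y^m$, which leaves $w$ optimal and $s_n(w)$ unchanged. Then $w^n$ is an efficient path to $s_n(x)$ that begins with $y_1$.

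Because $x^n\in F_n$, there are $q\in\mathcal P^n(p)$ and $u\in X^*(q)$ with $u^n=x^n$ and $y_1\notin X_1^*(q)$. But by Lemma 3.1, replacing $u^n$ by $w^n$ gives an optimal solution for $q$ that begins with $y_1$. This is a contradiction. □

### 3.3 Examples

The examples below concern the cost hypotheses and are not part of the proof. In both, the states are $0$ and $1$, we have $s_0=0$, and each decision freely selects the next state. The class has the form $\mathcal P=\{p,p(2),p(3),\dots\}$, where $p(k)$ differs from $p$ only in period $k$. Parts 2 and 3 of Assumption 2.1 thus hold for every forecast, with $L=1$. Part 1 also holds, because every forecast will have a unique optimal solution.

**Example 3.1 (Some cost hypothesis is needed).** All costs here are stated after discounting. Under $p$, keeping the same state is free, while changing state costs $1$ in period 1 and $2$ in any later period. Under $p(k)$, remaining in state $0$ during period $k$ also costs $2$.

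The unique optimum of $p$ is $(0,0,\dots)$, so $p$ is coalescent. The unique optimum of $p(k)$ is $(1,1,\dots)$, since it costs $1$ and every other solution costs at least $2$. As $p(k)\in\mathcal P^{k-1}(p)$ for all $k\ge2$, $p$ is not well-posed.

Each forecast here has a feasible solution whose undiscounted one-period costs are at most $1$. The example therefore meets the cost assumption listed in [4, §5.2], as well as the Type I Assumptions. Thus Theorem 5.2 of [4] must be read together with a further cost property, such as those invoked in its proof.

**Example 3.2 (Finiteness does not imply continuity).** Under $p$, ending a period in state $s$ has undiscounted cost $s$. Under $p(k)$, ending period $k$ in state $1$ carries an additional discounted cost of $1$. Every forecast has the unique optimum $(0,0,\dots)$ and all total costs are finite, so Theorem 3.2 applies. Yet for $x=(1,1,\dots)$ we have $V(p(k),x)=V(p,x)+1$ for all $k$. Hence $V$ is not continuous in the forecast.

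## 4 Conclusions

Under the Type I Assumptions and finite total cost, the equivalence of well-posedness and coalescence follows from the Principle of Optimality, the pigeonhole principle and inequality (3.1). Each Type I Assumption is used once. The first shows that well-posedness implies coalescence, the third produces the solution $x$, and the second produces the solution $z$ that proves $x$ optimal. No convergence of forecasts or of their optimal values is required.

## Appendix A: Continuity in Place of Finiteness

If continuity is assumed instead, the limiting argument of [4, Appendix D.1] can stand in for Step 2, and reachability becomes unnecessary.

**Proposition A.1.** *Suppose that parts 1 and 3 of Assumption 2.1 hold, together with the following.*

*(a) Every path of length $n$ extends to a member of $X(q)$, for each $q\in\mathcal P^n(p)$.*

*(b) $V(q(n),u(n))\to V(p,x)$ whenever $x\in X(p)$, $q(n)\in\mathcal P^n(p)$, and $u(n)\in X(q(n))$ begins with $x^n$.*

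*Then $p$ is well-posed if and only if it is coalescent.*

*Proof.* Assumptions 2.1(2) and 2.2 entered the proof of Theorem 3.2 only in Step 2, so it is enough to show that the solution $x$ of Step 1 is optimal. Since $x^n\in F_n$, there are $q(n)\in\mathcal P^n(p)$ and $u(n)\in X^*(q(n))$ beginning with $x^n$. By (a), extend $y^n$ to some $v(n)\in X(q(n))$. Then (b) gives

$$
V(p,x)=\lim_n V(q(n),u(n))\le\lim_n V(q(n),v(n))=V(p,y).\qquad\square
$$

## Bibliography

[1] Bean, J.C., and Smith, R.L. Conditions for the Existence of Planning Horizons. *Mathematics of Operations Research* **9**, 391-401 (1984).

[2] Bean, J.C., and Smith, R.L. Conditions for the Discovery of Solution Horizons. *Mathematical Programming* **59**, 215-229 (1993).

[3] König, D. Über eine Schlussweise aus dem Endlichen ins Unendliche. *Acta Scientiarum Mathematicarum (Szeged)* **3**, 121-130 (1927).

[4] Lortz, T.D. *Solvability in Discrete, Nonstationary, Infinite Horizon Optimization.* Ph.D. dissertation, University of Michigan (2008).

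[5] Lortz, T.D., Dolinskaya, I.S., Ghate, A., and Smith, R.L. Solvability in Infinite Horizon Optimization. *Operations Research Letters* **43**, 498-503 (2015).

[6] Ryan, S.M., Bean, J.C., and Smith, R.L. A Tie-Breaking Rule for Discrete Infinite Horizon Optimization. *Operations Research* **40**, S117-S126 (1992).

[7] Schochetman, I.E., and Smith, R.L. Existence and Discovery of Average Optimal Solutions in Deterministic Infinite Horizon Optimization. *Mathematics of Operations Research* **23(2)**, 416-432 (1998).

[8] Schochetman, I.E., and Smith, R.L. Optimality Criteria for Deterministic Discrete-Time Infinite Horizon Optimization. *International Journal of Mathematics and Mathematical Sciences* **2005(1)**, 57-80 (2005).
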